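# Limit Law of the Sinkhorn–Knopp Rate for Random Costs, and the Tuning of Overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best overrelaxation parameter for the Sinkhorn–Knopp algorithm is a function of the spectral gap $\eta$ of the unknown solution. Thibault, Chizat, Dossal and Papadakis estimate this gap on an independent random instance. We determine what this strategy loses on their random benchmark, an $n\times n$ matrix of independent uniform costs with regularization $\varepsilon$. For all $\varepsilon=o(\log n/(n\log\log n))$, we prove that $\eta^{2n\varepsilon}$, explicitly normalized, converges to an exponential variable, and that the slowest eigenvalues form a Poisson process. In this range the borrowed parameter is asymptotically optimal if and only if $n\varepsilon\to\infty$. Otherwise it loses a random factor, whose law we compute. We also show that the gap can be read from the largest entry of the transport plan. This yields a globally convergent, self-tuned algorithm whose local rate is asymptotically that of optimal overrelaxation.

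## 1 Introduction

Entropic regularization [3] turns optimal transport into a matrix scaling problem, which is solved by the Sinkhorn–Knopp (SK) algorithm [15]. Near the solution, the error contracts by a factor $1-\eta$ per iteration, and the gap $\eta$ can be tiny when the regularization $\varepsilon$ is small. Thibault, Chizat, Dossal and Papadakis [16] showed that overrelaxation with parameter $2/(1+\sqrt\eta)$ improves this factor to $(1-\sqrt\eta)/(1+\sqrt\eta)$. They also gave a safeguard that ensures global convergence.

The gap depends on the solution, so it has to be estimated. In the experiments of [16] it is measured on another random problem of the same kind, and this is reported to work nearly as well as measuring it on the problem itself. This suggests that all large random instances have almost the same gap. We ask whether this is true, and what the borrowed parameter loses when it is not.

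### 1.1 Convergence rates and random instances

Knight [9] identified the local rate of SK with the squared second singular value of the scaled matrix; see [7] for a nonasymptotic local analysis. Lehmann et al. [13] give a priori bounds on this rate and discuss heuristics for estimating it. Wang [17] describes the iterates as $\varepsilon\to0$ for a fixed cost matrix.

For random matrices, Landa [11] proves that the scaling factors concentrate when the entries are bounded above and below. Duan, Lyu and Powell [4] derive scaling limits from stability estimates, and He [8] proves fast convergence for dense matrices. The random benchmark of [16] is of a different nature. With $n=100$ and $\varepsilon=0.01$, a row of $e^{-c/\varepsilon}$ has only a few significant entries, and the scaling is not a small perturbation of that of the mean matrix. We know of no earlier limit law for the gap in this regime.

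Several ideas below come from other settings. Deleting a few vertices and adding them back is the cavity method, used for the assignment problem in [14, 1]. Expansion was used to bound dual variables in [6], and the extraction of an expanding subgraph by an extremal choice is standard (see [10]). Rare local defects are known to govern extreme eigenvalues of sparse random graphs [2] and of independent random conductances [5]. Here the conductances are the entries of the optimal plan, and each of them depends on the whole cost matrix.

### 1.2 Overview and contributions

Write $d=n\varepsilon$. Let $V$ be the optimal value of the regularized assignment problem, and let $\gamma_E$ be Euler's constant. Our main result is that, whenever $d=o(\log n/\log\log n)$,

$$
n\log n\;\frac{e^{-V-2\gamma_E d}}{\Gamma(1+d)^2}\,\Big(\frac\eta2\Big)^{2d}\ \longrightarrow\ \mathrm{Exp}(1)\quad\text{in law.}
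$$

No lower bound on $\varepsilon$ is needed, and the statement fails for $d\ge 2\log n/\log\log n$. The value $V$ concentrates, so $\log\eta$ has Gumbel fluctuations of size $1/(2d)$.

Section 2 introduces the model and two deterministic tools. Section 3 describes the structure of the optimal plan. In Section 4 we prove the limit law, jointly for any fixed number of slow eigenvalues. Section 5 answers the question on the borrowed parameter and gives the self-tuned algorithm.

## 2 Sinkhorn algorithm with random costs

### 2.1 The model

The costs $c_{ij}$, $1\le i,j\le n$, are independent and uniform on $[0,1]$, and both marginals are uniform. We set

$$
d=n\varepsilon,\qquad L=\log n,\qquad X=nc,\qquad K=e^{-X/d},\qquad g(d)=\gamma_Ed+\log\Gamma(1+d).
$$

Unless stated otherwise, $n\to\infty$ and

$$
0<d=o(L/\log L). \tag{H}
$$

An event has *high* probability if it fails with probability $o(1)$. It has *overwhelming* probability if it fails with probability $O(n^{-A})$ for every $A$.

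Rows and columns are the $2n$ vertices of a complete bipartite graph. The letter $i$ denotes a row, $j$ a column, and $x,y$ arbitrary vertices. In expressions such as $X_{xy}$, the vertices $x$ and $y$ lie on opposite sides.

Let $\gamma^*$ be the regularized transport plan. Then $P=n\gamma^*$ minimizes $\langle c,P\rangle+\varepsilon\sum P_{ij}\log P_{ij}$ over doubly stochastic matrices, and $V$ denotes the minimum. By duality,

$$
P_{ij}=e^{(a_i+a_j-X_{ij})/d},\qquad nV=\sum_xa_x=\Phi(a),
$$

where the *potential* $a$ maximizes the concave function

$$
\Phi(b)=\sum_x b_x+dn-d\sum_{i,j}e^{(b_i+b_j-X_{ij})/d}.
$$

One may add a constant to $a$ on the rows and subtract it on the columns. We call this a change of *normalization*.

A *minor* is obtained by deleting equally many rows and columns. It has its own doubly stochastic scaling $Q_{ij}=e^{(b_i+b_j-X_{ij})/d}$, with the same $d$.

### 2.2 Local convergence rates

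Let $1>1-\eta_1\ge1-\eta_2\ge\cdots$ be the eigenvalues of $PP^{\mathsf T}$, and put $\eta=\eta_1$. Given an estimate $\hat\eta\in(0,1]$ of $\eta$, consider the overrelaxation parameter $2/(1+\sqrt{\hat\eta})$. By [16, Proposition 2] (see also [13, Theorem 1]), its local rate is

$$
f(\hat\eta,\eta)=
\begin{cases}
\dfrac{1-\sqrt{\hat\eta}}{1+\sqrt{\hat\eta}}&\text{if }\hat\eta\le\eta,\\[3mm]
\left(\dfrac{\sqrt{1-\eta}+\sqrt{\hat\eta-\eta}}{1+\sqrt{\hat\eta}}\right)^2&\text{if }\hat\eta\ge\eta.
\end{cases} \tag{1}
$$

This rate decreases in $\hat\eta$ up to $\hat\eta=\eta$ and increases afterwards. The choice $\hat\eta=1$ is the SK algorithm.

For a positive matrix $Q$, a function $u$ on its vertices and a vertex set $S$, define

$$
\mathcal E_Q(u)=\sum_{i,j}Q_{ij}(u_i-u_j)^2,\qquad \partial_QS=\mathcal E_Q(\mathbf 1_S).
$$

We drop the index when $Q=P$. If $Q$ is doubly stochastic, the numbers of rows and of columns in $S$ differ by at most $\partial_QS$.

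The eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $\mathcal E$ are the numbers $1\pm\sigma$, where $\sigma$ runs over the singular values of $P$. Hence

$$
\eta_k=\lambda_k(2-\lambda_k)\qquad(k<n). \tag{2}
$$

### 2.3 Rigid sets

Call a vertex set $G$ *$\phi$-rigid* for $Q$ if

$$
\phi\min_{s\in\mathbb R}\sum_{x\in G}(u_x-s)^2\le\mathcal E_Q(u)\quad\text{for all }u.
$$

Subsets of $G$ inherit this property. On a rigid set, the potential reacts little to a change of marginals.

**Lemma 1.** *Let $Q$ be positive and $\tilde Q_{ij}=Q_{ij}e^{h_i-h_j}$. Let $\Delta$ be the $\ell^1$ distance between their vectors of row and column sums.*

*(i) We have $|\tilde Q_{ij}-Q_{ij}|\le\Delta$ for all $i,j$.*

*(ii) Suppose that $G$ is $\phi$-rigid for $Q$ and that $h$ has median $0$ on $G$. For $0<s\le1$, at most $6\Delta/(\phi s)$ vertices of $G$ satisfy $|h_x|\ge s$.*

*Proof.* Let $\psi$ be bounded and nondecreasing. Every term of

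$$
\sum_{i,j}(\tilde Q_{ij}-Q_{ij})\big(\psi(h_i)-\psi(h_j)\big)
$$

is nonnegative. Summing along rows and along columns shows that the total is at most $\Delta\sup|\psi|$. Indicators of half-lines give (i).

For (ii), let $\psi$ be the truncation to $[-s,s]$ and let $u=\psi(h)$. Since $|e^z-1|\ge\frac13\min(|z|,2)$, we get $\mathcal E_Q(u)\le3\Delta s$. A median lies within one standard deviation of the mean, so $\sum_Gu_x^2\le6\Delta s/\phi$. ∎

**Lemma 2.** *Let $Q$ be doubly stochastic of order $m$, let $t>0$ and $0\le\ell\le m/2$. Assume that $\partial_QS>t|S|$ whenever $\ell<|S|\le3m/2$. Then there is a set $B$ with $|B|\le\ell$ whose complement is $(t^2/2)$-rigid. Moreover, every $S\subset B$ satisfies*

$$
\partial_QS\le t|S|+2Q(S,B\setminus S),
$$

*where $Q(S,S')$ is the mass of the edges between $S$ and $S'$.*

*Proof.* Let $B$ maximize $t|B|-\partial_QB$ subject to $|B|\le3m/2$. Comparison with $\emptyset$ gives $|B|\le\ell$, and comparison with $B\setminus S$ gives the last claim.

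Let $G$ be the complement of $B$, and let $S\subset G$ with $|S|\le|G|/2$. Comparison with $B\cup S$ gives $Q(S,G\setminus S)\ge t|S|$. By Cheeger's inequality [12], a graph with weighted degrees at most $1$ and edge expansion at least $t$ has Laplacian gap at least $t^2/2$. We apply this to the graph induced on $G$. ∎

## 3 Structure of the optimal plan

We first show that every large minor has a large rigid set. We then use these sets to bound the boundary of small sets from below.

### 3.1 Potentials and large sets

**Lemma 3.** *Let $\rho\in[L^{-11},10^{-3}]$ or $\rho=e^{-L^2}$. Put $\tau=d+C_0\log(1/\rho)$ and $w_\rho=C_1\tau\log(1/\rho)$, where $C_0,C_1$ are large absolute constants. With overwhelming probability, uniformly in $\rho$, every minor of order $m\ge(1-\rho)n$ has the following properties.*

*(i) In a suitable normalization, $|b_x+\frac d2\log\tau|\le w_\rho$ for all but $3\rho n$ rows and $3\rho n$ columns.*

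*(ii) We have $\partial_QS>e^{-3w_\rho/d}|S|$ whenever $100\rho n<|S|\le3m/2$.*

*Proof.* Call an edge *cheap* if $X_{ij}\le\tau$. For a set $I$ of rows and a set $J$ of columns of the full matrix, put $s=\max(|I|,|J|,\rho n)$. We require two properties, for all $I$ and $J$:

- The number of cheap edges at $I$, the number at $J$, and the number between $I$ and $J$ are each within $\tau s/100$ of their mean.
- The sums of $K$ over the edges at $I$, and over the edges at $J$, are at most $2\tau s$.

Each of these quantities is a sum of independent variables in $[0,1]$ with total mean at most $\tau s$. By Chernoff's bound, each requirement fails with probability at most $2e^{-c_0\tau s}$, for an absolute $c_0>0$. There are at most $(e/\rho)^{2s}$ pairs with a given value of $\max(|I|,|J|)\ge1$. For large $C_0$, all requirements therefore hold with overwhelming probability. The rest of the proof is deterministic.

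(i) Set $b'=b+\frac d2\log\tau$, so that $Q_{ij}=\tau^{-1}e^{(b'_i+b'_j-X_{ij})/d}$. Let $U(t)$ count the rows with $b'>t$, and let $D(t)$ count the columns with $b'<-t$. We claim that

$$
D(t)\ge\min\big(4U(t+5\tau),\,0.8n\big)\quad\text{if }U(t+5\tau)\ge\rho n, \tag{3}
$$

$$
D(t+2\tau)\le\max\big(2U(t),\,\rho n\big). \tag{4}
$$

For (3), let $I$ be the set of rows with $b'>t+5\tau$. Let $J$ be the set of columns that are deleted or have $b'<-t$. Since $\tau\ge d$, a cheap edge from $I$ to a column outside $J$ has mass at least $e^4/\tau>50/\tau$. There are thus at most $\tau|I|/50$ such edges, and

$$
|I|\,(1-|J|/n)\le\big(|I|+\max(|I|,|J|)\big)/50 .
$$

This forces $|J|\ge\min(5|I|,0.88n)$. Removing the deleted columns gives (3).

For (4), the $D=D(t+2\tau)$ columns concerned receive mass at most $2e^{-2}\max(D,\rho n)$ from the rows with $b'\le t$. They receive at most $U(t)$ from the other rows, and their total mass is $D$.

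Together, (3) and (4) give

$$
U(t+7\tau)\le\max(U(t)/2,\rho n)\quad\text{whenever }U(t)\le n/4.
$$

The same statements hold with rows and columns exchanged. Normalize so that the $\lceil n/4\rceil$-th largest value of $b'$ on the rows is $0$. Then $U(0)\le n/4\le U(-\tau)$, and by (3) at most $0.2n$ columns have $b'>6\tau$. The recursion can therefore be started on both sides at level $6\tau$. After $\lceil\log_2(1/\rho)\rceil$ steps, each upper tail contains at most $\rho n$ vertices. By (4), each lower tail then contains at most $2\rho n$ vertices.

(ii) In the full graph, the number of cheap edges leaving $S$ is at least

$$
\tau|S|\big(1-|S|/(2n)-0.04\big)\ge\tau|S|/5.
$$

At most $10\tau\rho n$ cheap edges touch a vertex that is deleted or exceptional in (i). At least $\tau|S|/10$ edges remain, each of mass at least $\tau^{-1}e^{-(2w_\rho+\tau)/d}$. ∎

### 3.2 Cores

Fix $w=C_2(d+\log L)\log L$ with $C_2$ large. By (H) we have $d\log L\le w=o(L)$, and also $0\le g(d)=O(w)$. We use the scales

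$$
t_\kappa=n^{-\kappa/d},\qquad\nu=e^{-L^4/d}.
$$

For fixed $A$ and $0\le\kappa<\kappa'$, we have $L^Ae^{Aw/d}\,t_{\kappa'}\le t_\kappa$ and $n\nu\le t_\kappa$ when $n$ is large. These inequalities are used below without comment.

A *core* of a minor is a set $G$ of its vertices, together with a normalization of $b$, such that:

- $G$ misses at most $L^{-9}n$ of the original $2n$ vertices;
- $|b_x|\le w$ on $G$;
- $G$ is $e^{-w/d}$-rigid for $Q$.

When cores exist, we select one by a rule that depends only on the entries of the minor.

An edge is *short* if $X_{ij}\le L^5$, and *long* otherwise. A vertex set is *connected* if its short edges connect it.

**Proposition 1.** *On an event $\Omega$ of overwhelming probability, the following hold.*

*(a) Every minor of order at least $(1-L^{-10})n$ has a core.*

*(b) We have $\partial S>e^{-w/d}|S|$ whenever $L^{-10}n<|S|\le3n/2$.*

*(c) We have $\max_x|a_x|=O(L^4)$ in any normalization in which some $|a_x|$ is at most $L$. Each vertex has at most $2L^5$ short edges, and the long edges have total $P$-mass at most $\nu$.*

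*In particular, $|V|\le2w+o(1)$ on $\Omega$.*

*Proof.* For (a), apply Lemma 3 with $\rho=L^{-10}$ and then Lemma 2, and discard the exceptional vertices of Lemma 3(i). For (b), take $\rho=L^{-11}$.

For (c), take $\rho=e^{-L^2}$, so that no vertex is exceptional. A long edge then has mass at most $e^{(O(L^4)-L^5)/d}$. The degree bound follows from Chernoff's inequality. Finally, (a) and (c) bound $V=\frac1n\sum_xa_x$. ∎

### 3.3 Small sets

**Lemma 4.** *Fix $\kappa\in(0,1)$. With high probability, every connected set $S$ with $1/\kappa<|S|\le L^{-10}n$ satisfies $\partial S>t_\kappa|S|$.*

*Proof.* Let $|S|=k\le L^{-10}n$. Complete $S$ to a set $S'$ with equally many rows and columns, by adding the first available vertices of the smaller side. If the minor obtained by deleting $S'$ has a core $G$, put

$$
m_x=\min_{y\in G}X_{xy}\qquad(x\in S).
$$

We claim that on $\Omega$, uniformly in $S$,

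$$
\partial S\le kt_\kappa\quad\Longrightarrow\quad\sum_{x\in S}m_x\ge(\kappa-o(1))kL. \tag{5}
$$

Assume $\partial S\le kt_\kappa$. At most $\partial S$ vertices were added, so $\partial S'\le2kt_\kappa$. The restriction of $P$ to the minor is $Q_{ij}e^{h_i-h_j}$, with $h=(a-b)/d$ on rows and $h=(b-a)/d$ on columns. Its marginals are at distance $\partial S'$ from those of $Q$. Normalize $a$ so that $h$ has median $0$ on $G$. By Lemma 1(ii), all but $12kt_\kappa e^{w/d}$ vertices of $G$ satisfy $a_y\ge-2w$.

Call $x\in S$ *spoiled* if it has a short edge to one of these exceptional vertices, or if it sends mass more than $Lt_\kappa$ out of $S$. At most $2k/L$ vertices are spoiled. If $x$ is not spoiled and $m_x\le L^5$, the edge realizing $m_x$ gives $Lt_\kappa\ge e^{(a_x-2w-m_x)/d}$. Hence

$$
m_x\ge a_x+\kappa L-3w.
$$

Now let $i,j\in S$ be unspoiled, with $P_{ij}\ge L^{-6}$. Then $a_i+a_j\ge d\log P_{ij}\ge-6w$, so

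$$
m_i+m_j\ge2\kappa L-12w.
$$

This bound is trivial when $m_i$ or $m_j$ exceeds $L^5$. The edges $ij$ just considered have total mass at least

$$
(k-\partial S)/2-2k/L-2k/L-\nu=(1/2-o(1))k.
$$

The three subtracted terms account for spoiled vertices, short edges of mass below $L^{-6}$, and long edges. Since $\sum_{x\in S}m_x\ge\sum_{i,j\in S}P_{ij}(m_i+m_j)$, this proves (5).

It remains to take a union bound. Fix $S$ and condition on its minor, assumed to have a core. The variables $m_x$ are then independent of each other and of the costs inside $S$. They satisfy $\mathbb P(m_x>z)\le e^{-(1-L^{-9})z}$, so $\mathbb Ee^{\beta m_x}=O(1)$ for each fixed $\beta<1$. The conclusion of (5) therefore has conditional probability at most $n^{-(\beta\kappa-o(1))k}$.

By counting spanning trees, the expected number of connected sets of size $k$ is at most

$$
\binom{2n}{k}k^{k-2}(L^5/n)^{k-1}\le n(2eL^5)^k.
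$$

Let $k_0$ be the least integer greater than $1/\kappa$, and choose $\beta<1$ with $\beta\kappa k_0>1$. The failure probability is at most $\mathbb P(\Omega^c)+\sum_{k\ge k_0}n^{1-(\beta\kappa-o(1))k}$, which tends to $0$. ∎

### 3.4 The optimal value

**Lemma 5.** *We have $\operatorname{Var}V\to0$. If $d\to0$, then $\mathbb EV\to\pi^2/6$. If $d\to\infty$, then $V=-d\log d+O_{\mathbb P}(\sqrt d)$.*

*Proof.* Resample row $i$, and denote the new quantities by $a',V',\Phi'$. With overwhelming probability, both $a$ and $a'$ are $O(L^4)$. Evaluate $\Phi'$ at $a$, after replacing $a_i$ by the value that makes the new row sum to $1$. This value is within $\|a-a'\|_\infty$ of $a_i'$, so $nV'\ge nV-O(L^4)$. The reverse inequality holds by symmetry. Since $-dL\le V\le n$ always, the Efron–Stein inequality gives $\operatorname{Var}V=O(L^8/n)$.

Let $V_0$ be the optimal cost of the unregularized assignment problem. Aldous [1] proved that $\mathbb EV_0\to\pi^2/6$. Clearly $V\le V_0$. For $d<1$, the inequality $p\log p\ge-pX_{ij}-e^{-X_{ij}}$ gives $\mathbb EV\ge(1-d)\mathbb EV_0-d$. This proves the second claim.

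Finally, let $d\to\infty$ and let $a^0$ be the constant $-\frac d2\log d$. Apply Lemma 3(i) to all dyadic $\rho\in[L^{-11},10^{-3}]$. It gives $|a_x-a^0|=O(d\log^2(1/\rho))$ outside $6\rho n$ vertices. One normalization serves for all $\rho$, because any two of these bounds hold at a common vertex. Together with Proposition 1(c), this yields $\|a-a^0\|_2=O(d\sqrt n)$.

The coordinates $1-\frac1d\sum_yK_{xy}$ of $\nabla\Phi(a^0)$ have second moment $O(1/d)$. By concavity, $0\le nV-\Phi(a^0)\le O_{\mathbb P}(n\sqrt d)$. We conclude with

$$
\Phi(a^0)=-nd\log d+nd-\sum_{i,j}K_{ij}=-nd\log d+O_{\mathbb P}(n\sqrt d).\qquad∎
$$

## 4 Limit law of the local convergence rate

### 4.1 Main result

Let $1-\delta_1\ge1-\delta_2\ge\cdots$ be the entries of $P$ in decreasing order. Throughout, $E,E',E_1,E_2,\dots$ are independent exponential variables of mean $1$.

**Theorem 1.** *Assume (H), and put*

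$$
W_k=n\log n\;e^{-V-2g(d)}\,(\eta_k/2)^{2d}.
$$

*For every fixed $k$,*

$$
(W_1,\dots,W_k)\ \longrightarrow\ (E_1,\ E_1+E_2,\ \dots,\ E_1+\dots+E_k)\quad\text{in law},
$$

*and $\eta_k=2\delta_k(1+O(1/\log n))$ with high probability. Moreover:*

- *$V$ may be replaced by $\mathbb EV$ in the definition of $W_k$.*
- *If $d\to0$, then $e^{-\pi^2/6}\,n\log n\;\eta^{2d}\to E$ in law.*
- *If $d\to\infty$, then $\eta/\bar\eta\to1$ in probability, where*

$$
\bar\eta=2e^{\gamma_E-1}\sqrt d\,(n\log n)^{-1/(2d)}. \tag{6}
$$

**Remark 1.** The scale in (H) cannot be enlarged. If $2L/\log L\le d\le n$, the inequality $nV\ge\Phi(a^0)$ gives $V\ge-d\log d-O_{\mathbb P}(d)$. Since $\eta\le1$, it follows that $W_1\le nL\,e^{-d\log d+O_{\mathbb P}(d)}\to0$.

We first find the law of the numbers $\delta_k$, and then compare them with the eigenvalues.

### 4.2 The largest entries of the plan

The next lemma explains why the constant is explicit: the tail of a soft minimum depends on the potentials only through their sum.

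**Lemma 6.** *Let $(1-L^{-9})n\le m\le n$ and $b_1,\dots,b_m\in[-w,w]$. For independent $X_1,\dots,X_m$ uniform on $[0,n]$, put*

$$
A=-d\log\sum_le^{(b_l-X_l)/d},\qquad\hat A=A+\frac1n\sum_lb_l+g(d).
$$

*(i) Uniformly in $b$ and in $0\le z\le L^2$, we have $\mathbb P(\hat A>z)\le(1+o(1))e^{-z}$. If also $z\ge2w+g(d)$, then $\mathbb P(\hat A>z)=(1+o(1))e^{-z}$.*

*(ii) Let $\hat A,\hat B$ be two such variables, possibly with different data, and let $X_0$ be uniform on $[0,n]$, all three independent. For fixed $z\in\mathbb R$, uniformly in the data,*

$$
\mathbb P\big(\hat A+\hat B-X_0>\log(nL)+z\big)=(1+o(1))\,n^{-2}e^{-z}.
$$

*Proof.* (i) Write $X_l=n(1-e^{-X_l'/n})$, where $X'_l$ is exponential with mean $n$. Define $A'$ like $A$, using the $X'_l$. The variable $e^{(b_l-X'_l)/d}$ has density $e^{-b_l/n}\varepsilon s^{\varepsilon-1}$ on $(0,e^{b_l/d}]$. Dirichlet's integral over the simplex $\{\sum s_l<e^{-z/d}\}$ gives

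$$
\mathbb P(A'>z)\le e^{-\sum_lb_l/n}\,\frac{\Gamma(1+\varepsilon)^m}{\Gamma(1+m\varepsilon)}\,e^{-zm/n}.
$$

Equality holds for $z\ge w$, since the simplex then lies in the support. For $|z|\le2L^2$, the right side equals $(1+o(1))\exp(-z-\frac1n\sum b_l-g(d))$, because $\log\Gamma(1+\varepsilon)=-\gamma_E\varepsilon+O(\varepsilon^2)$.

It remains to compare $A$ and $A'$. We always have $A\le A'$. If $A\le2L^2$, the terms with $X_l>L^3$ make up a fraction at most $1/n$ of the sum defining $A$. The other terms satisfy $X_l'\le X_l+L^6/n$. Thus $A'\le A+o(1)$ in this case, which proves (i).

(ii) Put $v=2w+g(d)+1=o(L)$. By (i), we can couple $\hat A$ with $E$ so that, outside an event of probability $O(e^{-L^2})$, we have $\hat A\le E+o(1)$, and $\hat A=E+o(1)$ when $E\ge v$. Couple $\hat B$ with $E'$ in the same way. For $s\ge2v$,

$$
\mathbb P(E+E'>s)=(1+s)e^{-s},\qquad\mathbb P(E+E'>s;\ E,E'\ge v)=(1+s-2v)e^{-s}.
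$$

Take $s=\log(nL)+z+X_0+o(1)$ and integrate over $X_0$. Both expressions give $(1+o(1))n^{-2}e^{-z}$. ∎

**Proposition 2.** *Put $\delta_{ij}=1-P_{ij}$ and*

$$
Z_{ij}=2d\log(1/\delta_{ij})+V+2g(d)-\log(nL).
$$

*The point process $\{Z_{ij}\}$ converges in law, on $(-\infty,\infty]$, to the Poisson process of intensity $e^{-z}\,\mathrm dz$.*

*Proof.* On $\Omega$, a bound $Z_{ij}>z$ with $z$ fixed implies $\delta_{ij}\le t_{0.49}$. Edges with this property are therefore disjoint. By the method of factorial moments, it suffices to prove that

$$
\mathbb P(Z_{i_pj_p}>z_p\text{ for all }p\le r)=(1+o(1))\,n^{-2r}\prod_{p}e^{-z_p} \tag{7}
$$

for fixed $r$, fixed $z_1,\dots,z_r$ and $r$ disjoint *marked* edges $i_pj_p$. Failures of events of overwhelming probability contribute nothing to these moments.

Delete the $2r$ endpoints and condition on the resulting minor. We may assume that it has a core $G$. We may also assume that its potential $b$ is $O(L^4)$, by Proposition 1(c) for an instance of size $n-r$. For an endpoint $x$, set

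$$
A_x=-d\log\sum_{y\in G}e^{(b_y-X_{xy})/d},
$$

and define $\hat A_x$ as in Lemma 6. Put $V_G=\frac1n\sum_{y\in G}b_y$. For a marked edge $ij$, put

$$
Y_{ij}=A_i+A_j-X_{ij},\qquad\hat Z_{ij}=Y_{ij}+V_G+2g(d)-\log(nL).
$$

Then $\hat Z_{ij}=\hat A_i+\hat A_j-X_{ij}-\log(nL)$. These $r$ variables are conditionally independent, so by Lemma 6 they satisfy (7). We now compare $Z$ with $\hat Z$.

*Upper bound.* Suppose that $\Omega$ holds and that all marked edges have $\delta_{ij}\le t_{0.4}$. Compare $Q$ with the restriction of $P$ to the minor, as in Lemma 4. Here $\Delta\le2rt_{0.4}$, so Lemma 1(ii) with $s=1/L$ allows no exceptional vertex. In a suitable normalization, $|a-b|\le d/L=o(1)$ on all of $G$. By Proposition 1(c), it follows that $V=V_G+o(1)$.

For a marked edge we have $a_i+a_j=X_{ij}+d\log(1-\delta_{ij})=X_{ij}+o(1)$. Therefore

$$
\Big(\sum_{y\in G}P_{iy}\Big)\Big(\sum_{y\in G}P_{yj}\Big)=e^{-(Y_{ij}+o(1))/d}. \tag{8}
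$$

Both factors are at most $\delta_{ij}$. Hence $Z_{ij}\le\hat Z_{ij}+o(1)$, which gives the upper bound in (7).

*Lower bound.* Let $F$ be the event that every edge at an endpoint is long, unless it is marked or leads into $G$. Conditionally on the minor, $F$ is independent of the $\hat Z_{ij}$ and fails with probability at most $2rL^{-4}$.

Fix $\zeta>0$. Suppose that $\Omega$ and $F$ hold, that $\hat Z_{i_pj_p}>z_p+\zeta$ for all $p$, and that $\hat A_x\le L^2$ for all endpoints. The last condition has overwhelming probability. Under these assumptions, $(1-o(1))L\le Y_{ij}\le3L^2$ on marked edges.

Extend $b$ to the endpoints by

$$
b_i=A_i-Y_{ij}/2,\qquad b_j=A_j-Y_{ij}/2.
$$

Consider the $n\times n$ matrix $e^{(b_x+b_y-X_{xy})/d}$. It equals $Q$ on the minor and $1$ on each marked edge. It sends mass $e^{-Y_{ij}/(2d)}\le t_{0.49}$ from each endpoint into $G$, and its remaining entries sum to at most $\nu$. Its marginals are thus within $t_{0.4}$ of those of $P$ in $\ell^1$.

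By Lemma 1(i), all marked edges have $\delta_{ij}\le t_{0.4}$. So $V=V_G+o(1)$ and (8) hold again. In particular $\delta_{ij}\ge e^{-2L^2/d}\ge n\nu$. On $F$, both factors in (8) are at least $\delta_{ij}-\nu$. Hence $Z_{ij}=\hat Z_{ij}+o(1)$. Letting $\zeta\to0$ after $n\to\infty$ gives the lower bound in (7). ∎

### 4.3 From entries to eigenvalues

**Proposition 3.** *For fixed $k$, with high probability, $\lambda_k=\delta_k(1+O(1/L))$.*

*Proof.* We work on $\Omega$ and on the events of Lemma 4 for $\kappa=0.1$ and $\kappa=0.3$. By Proposition 2, we may also assume that $t_{0.51}\le\delta_1\le\delta_k\le t_{0.49}$.

*Upper bound.* The edges carrying the $k$ largest entries are disjoint. No short edge joins two of them, since their union would contradict Lemma 4 with $\kappa=0.3$. Let $u$ be constant on each of these $k$ pairs and zero elsewhere. Then

$$
\mathcal E(u)\le(\delta_k+\nu)\|u\|^2,\qquad\min_s\|u-s\|^2\ge(1-k/n)\|u\|^2.
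$$

The min-max principle gives $\lambda_k\le(1+O(1/n))\delta_k$.

*Traps.* By Proposition 1(b), Lemma 2 applies to $P$ with $t=t_{0.11}$ and $\ell=L^{-10}n$. Let $B$ be the resulting set and $G$ its complement. A connected component $S$ of $B$ satisfies $\partial S\le t_{0.11}|S|+2\nu\le t_{0.1}|S|$. By Lemma 4, it has at most $10$ vertices.

Call an edge *heavy* if its mass is at least $t_{1/3}$. Heavy edges are short. A *trap* is a component of the graph of heavy edges that does not meet $G$. A trap $S$ has at most $10$ vertices, so

$$
\partial S\le20L^5t_{1/3}+\nu\le t_{0.31}.
$$

It therefore has equally many rows and columns, and Lemma 4 gives $|S|\le3$. Thus every trap is a single edge. By Lemma 4 again, no short edge joins two traps.

Let $T$ be the union of the traps. Each vertex outside $T$ is joined to $G$ by a heavy path of length at most $10$. By the degree bound, each vertex lies on at most $L^{O(1)}$ of these paths. We apply the Cauchy–Schwarz inequality along the paths and use the rigidity of $G$. For every $u$ with mean zero on $G$, this gives

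$$
\sum_{x\notin T}u_x^2\le L^{O(1)}\big(t_{0.11}^{-2}+t_{1/3}^{-1}\big)\mathcal E(u)\le t_{0.34}^{-1}\,\mathcal E(u). \tag{9}
$$

*Lower bound.* The eigenvectors for $\lambda_0,\dots,\lambda_k$ span a space of dimension $k+1$. It contains a unit vector $u$ that has mean zero on $G$ and vanishes at the rows of the $k-1$ largest entries. We have $\mathcal E(u)\le\lambda_k\le2t_{0.49}$.

By (9), the sum of $u_x^2$ outside $T$ is at most $2t_{0.15}$. On the columns of the $k-1$ largest entries it is at most $2\mathcal E(u)$. Let $T'$ be the union of the traps other than these $k-1$ edges. Then $\sum_{x\in T'}u_x^2\ge1-3t_{0.15}$.

Each $x\in T'$ sends mass at least $\delta_k-\nu$ along short edges to vertices outside $T$. Among these vertices, let $y(x)$ minimize $|u_x-u_y|$. Then

$$
\lambda_k\ge\mathcal E(u)\ge(\delta_k-\nu)\sum_{x\in T'}(u_x-u_{y(x)})^2 .
$$

The degree bound gives $\sum_{x\in T'}u_{y(x)}^2\le4L^5t_{0.15}$. By the triangle inequality, the sum in the last display is at least $1-O(1/L)$. ∎

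*Proof of the theorem.* Proposition 3 and (2) give $\eta_k=2\delta_k(1+O(1/L))$. Since $d/L\to0$, the variable $-\log W_k$ is within $o(1)$ of the $k$-th largest $Z_{ij}$, with high probability. The map $z\mapsto e^{-z}$ sends the process of Proposition 2 to a Poisson process of unit intensity on $(0,\infty)$. This proves the joint convergence.

The three final statements follow from Lemma 5. For (6) we also use Stirling's formula, in the form $g(d)/d=\log d+\gamma_E-1+o(1)$. ∎

## 5 Choice of the overrelaxation parameter

We measure the quality of an estimate $\hat\eta$ by its *overhead*

$$
R=\frac{\log f(\eta,\eta)}{\log f(\hat\eta,\eta)}\ge1 .
$$

This is the number of iterations per digit of accuracy in the local regime, divided by the same number for the best parameter.

### 5.1 Estimation on another instance

**Corollary 1.** *Assume (H), and let $\hat\eta$ be the gap of an independent instance with the same $n$ and $\varepsilon$.*

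*(i) If $d\to\infty$, then $R\to1$ in probability. The same holds for the deterministic choice $\hat\eta=\bar\eta$ of (6).*

*(ii) If $d\to d_0\in(0,\infty)$, then for all $s>1$,*

$$
\mathbb P(R>s)\ \longrightarrow\ \frac1{1+s^{4d_0}}+\frac1{1+\left(\frac{s+1/s}2\right)^{4d_0}} .
$$

*(iii) If $d\to0$, then $\mathbb P(R^{4d}>s)\to2/(1+s)$ for all $s>1$. In particular $R\to\infty$ in probability.*

*In all cases, the speed-up $\log f(\hat\eta,\eta)/\log(1-\eta)$ over SK is $n^{(1+o_{\mathbb P}(1))/(4d)}$. If $d$ stays bounded, no estimate that is independent of the cost matrix achieves $R\to1$ in probability.*

*Proof.* Put $q=\sqrt{\hat\eta/\eta}$. As $\eta,\hat\eta\to0$, formula (1) gives $-\log f\sim2\sqrt{\hat\eta}$ for $q\le1$, and $-\log f\sim2(\sqrt{\hat\eta}-\sqrt{\hat\eta-\eta})$ for $q\ge1$. Both estimates are uniform in $q$. For the second, note that $1-\sqrt{1-\eta}\le\eta$ is negligible compared with $\sqrt{\hat\eta}-\sqrt{\hat\eta-\eta}\ge\eta/(2\sqrt{\hat\eta})$. Hence

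$$
R=(1+o(1))\,\Psi(q),\qquad\Psi(q)=\begin{cases}1/q&\text{if }q\le1,\\ q+\sqrt{q^2-1}&\text{if }q\ge1.\end{cases} \tag{10}
$$

By Theorem 1 with $\mathbb EV$ in place of $V$, the variable $q^{4d}$ converges in law to $E'/E$. This limit satisfies $\mathbb P(E'/E>s)=1/(1+s)$.

In case (i), both choices of $\hat\eta$ give $q\to1$. For (ii), observe that $\Psi(q)>s$ exactly when $q<1/s$ or $q>(s+1/s)/2$. For (iii), use $1\le\Psi(q)/\max(q,1/q)\le2$. The speed-up equals $(2+o(1))/(R\sqrt\eta)$, where $4d\log R=O_{\mathbb P}(1+d)$ and $2d\log(1/\eta)=(1+o_{\mathbb P}(1))L$.

Finally, by (10) and the monotonicity of (1), any estimate with $R\to1$ has $q\to1$. If $d$ is bounded, this gives $2d\log\eta-2d\log\hat\eta\to0$. That is impossible for independent variables, because $2d\log\eta$ has an atomless limit after deterministic centering. ∎

The borrowed parameter thus always keeps the exponent of the speed-up, which is consistent with its success in [16]. Its loss can still be substantial. For $n\varepsilon=1$, the limiting probability that $R>2$ is about $0.35$. For $d_0\le1/4$, the limit law of $R$ has infinite mean.

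### 5.2 A self-tuned algorithm

Theorem 1 also shows how to remove this loss. For a positive matrix $\gamma$ of order $n\ge2$, define

$$
\hat\eta(\gamma)=\min\Big(1,\ 2-2\max_{i,j}\frac{\gamma_{ij}}{\sum_l\gamma_{il}}\Big),\qquad\theta_0(\gamma)=\frac2{1+\sqrt{\hat\eta(\gamma)}}\in[1,2).
$$

This takes $O(n^2)$ operations, like an SK step.

We use the safeguard $\Theta^*\in[1,2]$ of [16, Section 4.3]. It is a continuous function of the marginal being corrected, and it equals $2$ when that marginal is exact. By [16, Proposition 1], for any $\theta_0\in[1,2)$ and $\xi>0$, the step with parameter

$$
\omega=\min\big(\max(1,\Theta^*-\xi),\ \theta_0\big) \tag{11}
$$

decreases $\mathrm{KL}(\gamma^*,\gamma)$, strictly unless that marginal is already exact. By [16, Theorem 1], every continuous parameter rule with this descent property converges to $\gamma^*$.

**Corollary 2.** *Run the overrelaxed SK algorithm with the rule (11), taking $\theta_0=\theta_0(\gamma)$ and $\xi=1-\theta_0(\gamma)/2$ at the current iterate $\gamma$. This algorithm converges for every cost matrix, with local rate $f(\hat\eta(\gamma^*),\eta)$. For random costs under (H), its overhead tends to $1$ in probability.*

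*Proof.* The rule is continuous in $\gamma$ and has the descent property at each $\gamma$, so the iterates converge. Near $\gamma^*$ we have $\Theta^*-\xi>\theta_0(\gamma)$, and therefore $\omega=\theta_0(\gamma)$.

In logarithmic coordinates, each update is $\omega$ times a smooth residual that vanishes at $\gamma^*$. Since $\omega$ is continuous, the iteration has the same derivative at $\gamma^*$ as the iteration with constant parameter $\theta_0(\gamma^*)$. This gives the local rate.

Finally, $\hat\eta(\gamma^*)=\min(1,2\delta_1)$, which is $(1+o(1))\eta$ with high probability by Theorem 1. We conclude with (10). ∎

## 6 Conclusion and perspectives

For independent uniform costs and small regularization, the local rate of the SK algorithm is set by one row and one column that exchange almost all their mass. The rate is therefore an extreme-value statistic. Under (H), the best overrelaxation parameter transfers between instances without asymptotic loss exactly when $n\varepsilon\to\infty$. Throughout this range, it can be recovered from the largest entry of the plan.

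The results are asymptotic in $n$ and concern local rates; they do not bound the length of the initial nonlinear phase. Two cases remain open here. The first is the scale $n\varepsilon\asymp\log n/\log\log n$, at which (6) reaches order one. The second is the other benchmark of [16], a quadratic cost with random marginals, where the independence used in our proofs is absent.
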